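\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\lb}{\boldsymbol{\ell}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\pagestyle{plain}

\title{Optimal Regrets for Online PCA\\ from a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Nie, Kot{\l}owski and Warmuth showed that the Matrix Exponentiated Gradient (MEG) algorithms attain the minimax regret of online PCA up to a constant factor. This holds for sparse and for dense instances, and for a fixed number of trials as well as a fixed loss budget. We give a short, self-contained proof of their theorem. All the matching lower bounds come from one lemma: we hide a slightly better set of coordinates, swap one of its members for an outsider, and apply the Cauchy--Schwarz inequality once. This replaces the binomial estimate, the tournament and the partition into groups used in the original proof. The lower bounds have explicit constants and hold for every dimension, rank and number of trials.
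\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) summarizes points of $\R^n$ by their projections onto a subspace of dimension $k$, where $1\le k<n$. In the online version \cite{wk}, the subspace must be chosen before the point is seen. In trial $t$ the algorithm picks, possibly at random, a projection matrix $\Pb_t$ of rank $k$. It then receives a unit vector $\x_t$ and pays
\[
\|\x_t-\Pb_t\x_t\|_2^2=\tr\big((\I-\Pb_t)\X_t\big),\qquad \X_t=\x_t\x_t^\top .
\]
More generally, the \emph{instance} $\X_t$ may be a symmetric positive semi-definite matrix. It is \emph{sparse} if its trace is at most one, and \emph{dense} if its eigenvalues are at most one. Thus the dense setting contains the sparse one.

The \emph{regret} on a sequence of instances is the expected total loss of the algorithm minus the total loss of the best fixed projection of rank $k$. The \emph{minimax regret} is the smallest worst-case regret of any algorithm. The worst case is taken either over sequences of length $T$, or over sequences with \emph{budget} $B$, meaning that the best projection has loss at most $B$. Throughout we write
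\[
m=n-k,\qquad r=\min\{k,m\},\qquad D=m\ln\frac nm ,
\]
and we note that $D=m\ln(1+k/m)\le k$.

Two standard algorithms for this problem are Gradient Descent (GD) and Matrix Exponentiated Gradient (MEG). The latter has a loss version and a gain version. Nie, Kot{\l}owski and Warmuth \cite[Corollaries 1--3]{nkw} (journal version \cite{nkwj}) determined the minimax regret and showed that MEG attains it.

\medskip\noindent\textbf{Main theorem.}
{\itshape The following hold up to absolute constant factors.
\begin{itemize}
\item[(a)] For sparse sequences of length $T\ge\frac n2\ln\frac nm$, the minimax regret is $m\sqrt{\frac Tn\ln\frac nm}$, and Loss MEG attains it.
\item[(b)] For dense sequences of length $T\ge\ln\frac nr$, the minimax regret is $r\sqrt{T\ln\frac nr}$. Loss MEG attains it if $m\le k$, and Gain MEG attains it if $k\le m$.
\item[(c)] For sparse or dense sequences with budget $B\ge D$, the minimax regret is $\sqrt{BD}$, and Loss MEG attains it.
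\end{itemize}}

These ranges contain those of \cite{nkw}. There, (a) assumes $T\ge k$ when $k\le n/2$ and $T\ge n\log_2\frac nm$ when $k\ge n/2$. The first of these implies our condition because $\frac n2\ln\frac nm\le D\le k$ when $k\le n/2$. The thresholds for (b) and (c) in \cite{nkw} have $\log_2$ in place of $\ln$.

\subsubsection*{Related work and our contribution:}
The upper bounds follow from the analysis of Warmuth and Kuzmin \cite{wk}, which we reproduce. The difficulty lies in the lower bounds. In \cite{nkw} they are proved with random losses that treat all active coordinates alike. The regret then comes from the luck of the best $m$ coordinates, so one must show that their loss falls well below its mean. This takes a binomial estimate for two coordinates, a knockout tournament that extends it to $2^s$ exchangeable coordinates, and a partition of the coordinates into groups. The dense case also needs a version of the tournament for losers. The groups and the rounds have to divide the coordinates and the trials.

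We instead make one set of $m$ coordinates better from the start, so that no minimum of random variables has to be estimated. Planting a good action is a classical device \cite{acfs}. The closest work concerns the case $m=1$. Gerchinovitz, M\'enard and Stoltz \cite[Sect.~5.2]{gms} use a Fano-type inequality to obtain a non-asymptotic form of a lower bound of Kwon and Perchet \cite{kp} for sparse losses. Sakaue \cite[App.~E.3]{sakaue} uses the case $m=1$ of the distribution in our Theorem~\ref{th:sparse}. Changing measure by Cauchy--Schwarz is the idea behind the Chapman--Robbins bound \cite{cr}; see also \cite[Sect.~4.2]{gms}, and \cite{wahl} for its combination with symmetry in batch PCA. Comparing neighboring hypotheses goes back to Assouad \cite{assouad}.

Our contribution is to compare the planted set with another planted set that is one swap away. Both sides of the Cauchy--Schwarz inequality can then be expressed by the same number, the average weight $a$ that the algorithm gives to a planted coordinate, and the inequality reads
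\[
a^2\le 2(1-a).
\]
Hence a quarter of the weight is misplaced in every trial. The argument treats all $m$ coordinates at once and serves both kinds of instances. It needs no tail estimate, no Fano-type inequality and no packing of sets.

\subsubsection*{Outline of the paper:}
Section~\ref{sec:meg} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:gd} covers the accompanying comparison with GD and is not needed for the main theorem.

\section{The online algorithms}

For $q\in\{k,m\}$, let $\Sm_q$ be the set of vectors in $[0,1]^n$ whose entries sum to $q$. Let $\Wc_q$ be the convex set of symmetric matrices with eigenvalues in $[0,1]$ and trace $q$. A point of $\Sm_q$ with a fractional entry has two such entries, so it is not a vertex. Applied to eigenvalues, this shows that every matrix in $\Wc_q$ is the mean of a random projection of rank $q$. The loss is linear, so an algorithm only needs to specify the mean of $\I-\Pb_t$ in $\Wc_m$, or the mean of $\Pb_t$ in $\Wc_k$. The regret can equally be measured as the shortfall in the \emph{gain} $\sum_t\tr(\Pb_t\X_t)$.

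\subsection{The MEG algorithms}
\label{sec:meg}

For $\U\succeq0$ and $\V\succ0$, let $\Delta(\U,\V)=\tr(\U\ln\U-\U\ln\V-\U+\V)$ be the quantum relative entropy. MEG is the update
\[
\W_1=\frac qn\,\I,\qquad
\W_{t+1}=\argmin_{\W\in\Wc_q}\big(\Delta(\W,\W_t)+\eta\tr(\W\X_t)\big).
\]
\emph{Loss MEG} has $q=m$ and $\eta>0$, and uses $\W_t$ as the mean of $\I-\Pb_t$. \emph{Gain MEG} has $q=k$ and $\eta<0$, and uses $\W_t$ as the mean of $\Pb_t$.

We quote two textbook facts \cite{carlen}. Klein's inequality says that $\Delta(\U,\V)\ge0$. The Golden--Thompson inequality says that $\tr e^{\Y+\Z}\le\tr(e^{\Y}e^{\Z})$ for symmetric $\Y$ and $\Z$.

\begin{theorem}[\cite{wk,nkw}]
\label{th:meg}
Let $B,G>0$. With $\eta$ tuned to $B$, Loss MEG has regret at most $\sqrt{2BD}+D$ on every dense sequence with budget $B$. With $\eta$ tuned to $G$, Gain MEG has regret at most $\sqrt{2Gk\ln(n/k)}$ on every dense sequence whose best gain is at most $G$.
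\end{theorem}

\begin{proof}
Fix $t$ and let $\V=\exp(\ln\W_t-\eta\X_t)$. For every $\U\in\Wc_q$,
\begin{equation}
\label{eq:shift}
\Delta(\U,\V)=\Delta(\U,\W_t)+\eta\tr(\U\X_t)+\tr\V-\tr\W_t .
\end{equation}
So $\W_{t+1}$ minimizes $\Delta(\cdot,\V)$ over $\Wc_q$. It is positive definite: since $x\ln x$ has slope $-\infty$ at $0$, a singular matrix is improved by mixing in a little of $\W_1$. The first-order condition at the minimizer gives
\[
\Delta(\U,\V)-\Delta(\U,\W_{t+1})-\Delta(\W_{t+1},\V)
=\tr\big((\U-\W_{t+1})(\ln\W_{t+1}-\ln\V)\big)\ge0,
\]
and so $\Delta(\U,\W_{t+1})\le\Delta(\U,\V)$. For $\eta$ of either sign, convexity gives $e^{-\eta x}\le1-(1-e^{-\eta})x$ on $[0,1]$. By Golden--Thompson,
\[
\tr\V\le\tr(\W_te^{-\eta\X_t})\le\tr\W_t-(1-e^{-\eta})\tr(\W_t\X_t).
\]
Insert both bounds into \eqref{eq:shift} and sum over $t$. For every projection $\U$ of rank $q$ we obtain
\begin{equation}
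\label{eq:meg}
(1-e^{-\eta})\sum_t\tr(\W_t\X_t)-\eta\sum_t\tr(\U\X_t)\le\Delta(\U,\W_1)=q\ln\frac nq .
\end{equation}
Let $\U$ be the best comparator and let $s>0$. For Loss MEG take $\eta=\ln(1+s)$. Since $(1+s)\ln(1+s)\le s+s^2/2$, inequality \eqref{eq:meg} bounds the regret by $sB/2+D/s+D$. For Gain MEG take $\eta=-\ln(1+s)$. Since $\ln(1+s)\ge s-s^2/2$, it bounds the regret by $sG/2+k\ln(n/k)/s$. Now minimize over $s$. \qed
\end{proof}

The best subspace loses no more than a uniformly random coordinate subspace, whose expected loss is $\frac mn\sum_t\tr\X_t$. Also, the gain on a dense instance is at most $k$. For sequences of length $T$ we may therefore take
\begin{equation}
\label{eq:budgets}
B=mT/n\quad\text{(sparse)},\qquad\qquad B=mT,\quad G=kT\quad\text{(dense)}.
\end{equation}

\subsection{The GD algorithm}
\label{sec:gd}

GD starts at $\W_1=\frac mn\I$ and lets $\W_{t+1}$ be the point of $\Wc_m$ nearest to $\W_t-\eta\X_t$ in the Frobenius norm. For sparse instances and a projection $\U$ of rank $m$, the usual argument \cite{zink} gives
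\[
\|\W_{t+1}-\U\|_F^2\le\|\W_t-\U\|_F^2-2\eta\tr\big((\W_t-\U)\X_t\big)+\eta^2 .
\]
Since $\|\W_1-\U\|_F^2=mk/n$, summing and tuning $\eta$ bounds the regret by $\sqrt{mkT/n}$. By Theorem~\ref{th:sparse} below, this is optimal up to a constant factor when $k\le n/2$ and $T\ge k$.

Under a budget, however, GD does not match the bound $\sqrt{2kB}+k$ of Loss MEG. The sequence that shows this is taken from \cite{nkw}; we only shorten its analysis.

\begin{theorem}[\cite{nkw}]
Let $k\le n/2$ and $\eta>0$, and let $B\ge1$ be an integer. On some sparse sequence with budget $B$, GD has regret at least $k\sqrt B/4$.
\end{theorem}

\begin{proof}
To \emph{hit} coordinate $i$ means to present $\e_i\e_i^\top$. The parameter stays diagonal, because erasing off-diagonal entries preserves $\Wc_m$ and reduces the distance to any diagonal matrix. Call its diagonal $\w$. By the KKT conditions, projecting onto $\Sm_m$ adds a common $\theta$ to all entries and clips them to $[0,1]$. After a hit, the clipped sum is at most $m$ for $\theta=0$ and at least $m$ for $\theta=\eta$. So a hit on $i$ costs $w^i$ and, for some $\theta\in[0,\eta]$, acts by
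\[
w^i\mapsto\max\{w^i-\eta+\theta,0\},\qquad w^j\mapsto\min\{w^j+\theta,1\}\quad(j\ne i).
\]
Put $h=\min\{\eta,1\}$, $\delta=h/8$ and $f=k+1$. Call the first $k$ coordinates \emph{bad}. Their total weight equals $\sum_{j>k}(1-w^j)$. A \emph{sweep} hits the heaviest bad coordinate until this total is at most $\delta$. The sequence is one sweep followed by $B$ rounds, each consisting of a hit on $f$ and a sweep. Projecting onto the bad coordinates has total loss $B$. Each trial of a sweep adds at least $\delta/k$ to the regret against this comparator, so we may assume that all sweeps end.

In the first sweep, each bad weight falls from at least $1/2$ to below $1/4$ in steps of at most $\eta$. It is therefore hit at least $1/(4\eta)$ times while it is at least $1/4$. This sweep costs at least $k/(16\eta)$.

A hit on $f$ costs at least $1-\delta$ and leaves $w^f\le1-h/2$. This is immediate if $\theta\le\eta/2$. Otherwise a bad coordinate gains at least $\min\{\theta,1-\delta\}\ge h/2$, at the expense of $f$. The next sweep raises $w^f$ to at least $1-\delta$. Consider a trial of this sweep that ends with $w^f\ge1/2$. The bad weights then total at most $1/2+\delta<1$, so each of the $k-1$ bad coordinates not hit has gained $\theta$, which is at least the gain of $f$. These gains come out of the weight that was hit, so the trial costs at least $k$ times the gain of $f$. Hence the sweep costs at least $k(h/2-\delta)$, and the round adds at least $k(h/2-\delta)-\delta\ge kh/4$ to the regret.

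The total is at least $k/(16\eta)+Bkh/4\ge k\sqrt B/4$. The last step uses the AM--GM inequality if $\eta\le1$, and $B\ge1$ otherwise. \qed
\end{proof}

\section{Lower bounds and optimality of MEG}
\label{sec:lower}

As in \cite{wk,nkw}, we use diagonal instances $\X_t=\mathrm{diag}(\lb_t)$ and call the coordinates \emph{experts}. Given any algorithm, let $\w_t\in\Sm_m$ be the diagonal of $\I-\Pb_t$, averaged over the algorithm's own randomness. Then $\w_t$ is a function of $\lb_1,\dots,\lb_{t-1}$, and the expected loss in trial $t$ is $\w_t\cdot\lb_t$. For a set $S$ of $m$ experts (an \emph{$m$-set}), the projection that discards the coordinates in $S$ has loss $\sum_{i\in S}\ell_t^i$. So it suffices to lower bound the regret of the weights $\w_t$ against the best $m$-set.

For distributions $P$ and $Q$ with the same finite support, let
\[
K(Q,P)=\sum_{\lb}\frac{Q(\lb)^2}{P(\lb)}=1+\sum_{\lb}\frac{(Q(\lb)-P(\lb))^2}{P(\lb)}
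\]
be the second moment of the likelihood ratio $Q/P$ under $P$. By the first formula, $K$ multiplies over independent components.

\begin{lemma}
\label{lem:swap}
Let $m\le k$ and $\gamma>0$. Suppose that each $m$-set $S$ has a distribution $P_S$ on loss vectors, all with the same finite support, such that:
\begin{itemize}
\item[(i)] under $P_S$ the experts in $S$ have a common expected loss, and the expected loss of every other expert is larger by $\gamma$;
\item[(ii)] $K(P_{S'},P_S)^T\le n/m$ whenever $S'$ arises from $S$ by swapping one member for one non-member.
\end{itemize}
Then every algorithm has regret at least $\gamma mT/4$ on some sequence of $T$ vectors from the support.
\end{lemma}

\begin{proof}
Draw uniformly an $m$-set $S$, a member $i\in S$ and a non-member $j\notin S$, and let $S'=(S\setminus\{i\})\cup\{j\}$. Write $\E$ for the overall expectation when $\lb_1,\dots,\lb_T$ are then drawn independently from $P_S$, and $\E'$ when they are drawn from $P_{S'}$ instead. Fix a trial $t$ and put
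\[
a=\E[w_t^i],\qquad b=\E[w_t^j].
\]
The expected weight inside $S$ is $ma$ and the expected weight outside is $kb$, so $kb=m(1-a)$. Given $S$, the vector $\lb_t$ is independent of $\w_t$. By (i), the expected regret against $S$ in this trial is therefore $\gamma kb=\gamma m(1-a)$.

The pair $(S',j)$ has the same distribution as $(S,i)$. Hence
\[
a=\E'[w_t^j]=\E[\Lambda w_t^j],\qquad\text{where }\ \Lambda=\prod_{s=1}^T\frac{P_{S'}(\lb_s)}{P_S(\lb_s)} .
\]
By (ii) we have $\E[\Lambda^2]\le n/m$. Since $0\le w_t^j\le1$ and $n\le2k$, Cauchy--Schwarz gives
\[
a^2\le\E[\Lambda^2]\;\E[(w_t^j)^2]\le\frac nm\,b=\frac nk(1-a)\le2(1-a).
\]
This forces $a<3/4$. Summing over $t$, the expected regret against $S$ is at least $\gamma mT/4$. Some set and some sequence attain at least this value. \qed
\end{proof}

\subsection{Lower bound for sparse instances}

\begin{theorem}
\label{th:sparse}
Let $T\ge1$ and $L=mT/n$. Every algorithm has regret at least $\frac1{16}\min\{L,\sqrt{LD}\}$ on some sequence of $T$ standard basis vectors. If $k\le n/2$, the bound improves to $\frac1{16}\min\{T,\sqrt{kT}\}$.
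\end{theorem}

\begin{proof}
First let $m\le k$, and put
\[
\gamma=\frac1{2n}\min\Big\{1,\sqrt{D/L}\Big\},\qquad p=\frac{1-k\gamma}n\ge\frac1{2n}.
\]
Let $P_S$ give the vector $\e_i$ probability $p$ if $i\in S$, and $p+\gamma$ otherwise. Then (i) holds. A swap exchanges two of these probabilities, so
\[
K(P_{S'},P_S)=1+\frac{\gamma^2}p+\frac{\gamma^2}{p+\gamma}\le1+4n\gamma^2\le1+\frac{\ln(n/m)}T ,
\]
which gives (ii). By Lemma~\ref{lem:swap}, the worst-case regret is at least
\begin{equation}
\label{eq:sparse}
\gamma mT/4=\tfrac18\min\{L,\sqrt{LD}\}.
\end{equation}

If $k\le m$, give loss only to the first $2k$ experts, as in \cite{nkw}. Their weights total at least $m-(n-2k)=k$. Scaling these weights down to total $k$ yields an algorithm for $k$-sets of $2k$ experts whose loss is no larger. Adding the $n-2k$ idle experts to such a $k$-set yields an $m$-set with the same loss. So \eqref{eq:sparse}, with $(2k,k)$ in place of $(n,m)$, gives regret at least
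\[
\tfrac18\min\Big\{T/2,\sqrt{kT(\ln2)/2}\Big\}\ge\tfrac1{16}\min\{T,\sqrt{kT}\}.
\]
This also implies the first bound, because $T\ge L$ and $k\ge D$. \qed
\end{proof}

The hypothesis of part (a) of the main theorem says that $L\ge D/2$. In that case $\min\{L,\sqrt{LD}\}\ge\sqrt{LD/2}$. By Theorem~\ref{th:meg} and \eqref{eq:budgets}, Loss MEG has regret at most $\sqrt{2LD}+D\le4\sqrt{LD/2}$. Since $\sqrt{LD}=m\sqrt{\frac Tn\ln\frac nm}$, this proves (a):

\begin{corollary}
For sparse sequences of length $T\ge\frac n2\ln\frac nm$, the minimax regret is $\Theta\big(m\sqrt{\frac Tn\ln\frac nm}\big)$, and Loss MEG is within a factor $64$ of it.
\end{corollary}

\subsection{Lower bound for dense instances}

\begin{theorem}
\label{th:dense}
Let $T\ge1$. Every algorithm has regret at least $\frac r{12}\min\{T,\sqrt{T\ln(n/r)}\}$ on some dense sequence of length $T$.
\end{theorem}

\begin{proof}
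Replace the weights $\w$, the indicator $\ub$ of the comparator set and the losses $\lb$ by $\one-\w$, $\one-\ub$ and $\one-\lb$. This exchanges $m$ and $k$. It preserves the regret $(\w-\ub)\cdot\lb$, because $(\w-\ub)\cdot\one=0$. So we may assume $r=m\le k$.

Put $\gamma=\frac13\min\{1,\sqrt{\ln(n/m)/T}\}$. Under $P_S$, let the experts have independent losses in $\{0,1\}$, with mean $\frac{1-\gamma}2$ inside $S$ and $\frac{1+\gamma}2$ outside. Then (i) holds. A swap changes two of the independent coordinates, so
\[
K(P_{S'},P_S)=\Big(1+\frac{4\gamma^2}{1-\gamma^2}\Big)^2\le e^{9\gamma^2}\le\Big(\frac nm\Big)^{1/T}.
\]
This is (ii), and Lemma~\ref{lem:swap} gives the claim. \qed
\end{proof}

For $T\ge\ln\frac nr$, this lower bound equals $\frac r{12}\sqrt{T\ln(n/r)}$. By Theorem~\ref{th:meg} and \eqref{eq:budgets}, the version of MEG with $q=r$ has regret at most
\[
r\sqrt{2T\ln(n/r)}+r\ln(n/r)\le(1+\sqrt2)\,r\sqrt{T\ln(n/r)}.
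\]
This proves (b):

\begin{corollary}
For dense sequences of length $T\ge\ln\frac nr$, the minimax regret is $\Theta\big(r\sqrt{T\ln\frac nr}\big)$. Loss MEG (if $m\le k$) and Gain MEG (if $k\le m$) are within a factor $29$ of it.
\end{corollary}

\paragraph{Sequences with a budget.}
Part (c) follows from Theorem~\ref{th:sparse} by choosing the length to fit the budget, as in \cite{nkw}.

\begin{corollary}
For sparse or dense sequences with budget $B\ge D$, the minimax regret is at least $\sqrt{BD}/32$, and Loss MEG has regret at most $(1+\sqrt2)\sqrt{BD}$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{th:meg}. For the lower bound take $T=\lfloor nB/m\rfloor$. Since $nB/m\ge n\ln\frac nm\ge k\ge1$, the number $L=mT/n$ lies between $B/2$ and $B$. By \eqref{eq:budgets}, every sparse sequence of length $T$ has budget $B$. Theorem~\ref{th:sparse} provides one with regret at least $\frac1{16}\min\{B/2,\sqrt{BD/2}\}\ge\sqrt{BD}/32$. \qed
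\end{proof}

\section{Conclusion}

The three lower bounds of the main theorem rest on one inequality and two evaluations of a second moment. The proof also explains the logarithm. When $m\le k$, an expert outside the planted set has average weight at most $m/k$. So the likelihood ratio of a swap needs a second moment of order $n/m$ before this expert can receive constant weight, and the second moment grows only by a fixed factor in each trial.

In Theorems~\ref{th:sparse} and~\ref{th:dense} the hard instances are i.i.d., and the comparator is chosen before they are drawn. Both bounds therefore hold even for the expected regret against the principal subspace of the underlying distribution. We have not optimized the constants, and we leave open whether a variant of the swap gives sharp ones.

\end{document}
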